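# Alternating Minimizations Can Converge to Strict Saddles: CP-ALS and DMRG at Rank-Deficient Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization is known to avoid strict saddles under nondegeneracy conditions that include strong convexity in each block. Unregularized low-rank models violate these conditions where the rank drops. We show that the conclusion can then fail for two of the most widely used alternating methods, although every subproblem along the run has a unique solution. We construct a third-order tensor for which plain CP alternating least squares converges linearly to a strict saddle from an open set of initializations. For every bond dimension $D\ge2$, we construct Hamiltonians for which randomly initialized one-site DMRG converges, with probability arbitrarily close to one, to an excited state that is a strict saddle, although the ground state is representable. The same holds for two-site DMRG with an interaction of range two. The instances are specially constructed, and all results concern exact arithmetic.

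## 1. Introduction

We study problems of the form

$$\operatorname{minimize}\ f(x_1,\dots,x_p),\tag{1}$$

in which each block of variables can be optimized exactly. Alternating minimization visits the blocks in turn.

> **Algorithm 1** Alternating Minimization
>
> 1: Choose an initial point.
>
> 2: In each sweep, for $m=1,\dots,p$, replace $x_m$ by the minimizer of $f$ with the other blocks fixed.

Two instances are especially common. The first is alternating least squares for the canonical polyadic decomposition, or CP-ALS (Carroll & Chang, 1970; Harshman, 1970; Kolda & Bader, 2009). It is Algorithm 1 for

$$f(A,B,C)=\Big\|\sum_{i=1}^r a_i\otimes b_i\otimes c_i-T\Big\|^2 .\tag{2}$$

The second is the density matrix renormalization group, or DMRG (White, 1992; Schollwöck, 2011). Identify a real symmetric Hamiltonian on $\mathbb R^n\otimes\mathbb R^m$ with its quadratic form $H$. On a chain of length two, one-site DMRG with bond dimension $D$ is Algorithm 1 for

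$$f(A,B)=H(AB^{\mathrm T})/\|AB^{\mathrm T}\|^2,\qquad A\in\mathbb R^{n\times D},\ B\in\mathbb R^{m\times D}.\tag{3}$$

> **Algorithm 2** One-site DMRG
>
> 1: Choose a $D$-dimensional subspace $V\subset\mathbb R^m$.
>
> 2: Minimize $H$ over unit vectors of $\mathbb R^n\otimes V$. Let $U$ be the column space of the minimizer.
>
> 3: Minimize $H$ over unit vectors of $U\otimes\mathbb R^m$. Let $V$ be the row space of the minimizer. Return to step 2.

Many descent methods almost surely avoid strict saddles when started at random. These include gradient, block gradient and proximal block methods (Lee et al., 2019; Song et al., 2017; Muşat & Boumal, 2026). For exact block minimization, the closest result to this work is the following.

**Theorem 1** (Corollary 1 of Li et al., 2019). *Let $f(x,y)$ be analytic, with both diagonal Hessian blocks positive definite everywhere, and let $\nabla^2_{xy}f$ have full row rank at all strict saddles. For almost every initial $x$, a bounded run of alternating minimization that updates $y$ first converges to a second-order stationary point.*

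In (2) and (3), the block Hessians lose rank when a component vanishes. The local theory of ALS also works under full-rank hypotheses (Uschmajew, 2012; Rohwedder & Uschmajew, 2013; Hu et al., 2025). This restriction may look technical, since normalizing the factors can keep the subproblems well conditioned all the way to the limit.

> **Question:** If the subproblems along a run are uniquely solvable and the run converges, does alternating minimization almost surely avoid strict saddles? In particular, do CP-ALS and DMRG?

The answer to both is no.

**Theorem 2** (Convergence to strict saddles). *In each case below, the runs described have uniquely solvable subproblems and converge linearly to a strict saddle.*

1. *There is a bi-convex quartic, all of whose second-order stationary points are global minima, for which this happens from an open set of initializations.*
2. *For every $D\ge2$ and $\chi>0$, there is a Hamiltonian with a ground state of rank at most two for which this happens to one-site DMRG with probability at least $1-\chi$, from a uniformly random initial subspace.*
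3. *For every order $p\ge3$, there is a tensor for which this happens to CP-ALS of rank 26 from an open set of initializations.*

DMRG is known to stall in local minima and to face hard instances (White, 2005; Eisert, 2006). Here it stops at a point with a direction of negative curvature. Other known failures of descent methods have different causes: cycling (Powell, 1973), an active inequality constraint (Nouiehed et al., 2018), or a projected method approaching a singular point of the bounded-rank variety (Levin et al., 2023). We know of no earlier example in which a strict saddle attracts an open set under CP-ALS or DMRG.

All three examples use one mechanism. A variable $u$ enters the model through a product $wu$, where $w\to0$. One block chooses $u$ optimally. Another block then changes $w$ to reduce a much larger part of the error, and thereby rescales $wu$. For the small unstable modes this rescaling acts as feedback, which can be tuned by pole placement (Wonham, 1967). We analyze it in blow-up coordinates, a tool that Achour et al. (2025) used to prove avoidance results.

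The data in our examples are special, and we make no claim about generic data or finite precision. In part 3 we give no lower bound on the size of the open set.

## 2. Preliminary

**Definition 1.** *A stationary point of $f$ is a strict saddle if its Hessian has a negative eigenvalue, and is second-order stationary otherwise. For (3), a state is a strict saddle if each of its factorizations is one. Uniqueness and convergence of states are understood up to normalization and sign.*

We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $R(a,b,c)$ for $\langle R,a\otimes b\otimes c\rangle$.

**Lemma 1** (Trapping). *Let*

$$\Psi_\eta(w,\xi)=\big(w\,\phi(w,\xi,\eta),\ Z(w,\xi,\eta)\big)$$

*with $\phi,Z$ analytic near the origin and $w$ scalar. Suppose $0<\phi(0)<1$, $Z(0)=0$ and $\rho(\partial_\xi Z(0))<1$. Then there is an arbitrarily small neighborhood of the origin which, for all sufficiently small $\eta$, is mapped into itself by $\Psi_\eta$. Orbits in it converge linearly to a point with $w=0$, and $w_k\ne0$ for all $k$ if $w_0\neq0$.*

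*Proof.* The Jacobian of $\Psi_0$ at the origin is block triangular with spectral radius below one. In a suitable norm, $\Psi_0$ contracts a small closed ball into its interior. This persists for small $\eta$, and we may assume $0<\phi<1$ on the ball. The contraction principle finishes the proof. □

## 3. Strict Saddles of Bi-convex Least Squares

We begin with the simplest form of the mechanism.

**Theorem 3.** *There is a sum of squares of bi-affine functions on $\mathbb R^3\times\mathbb R^6$ with the following properties. Its cross Hessian has full row rank everywhere. It attains its minimum, and every second-order stationary point is a global minimizer. From an open set of initializations, alternating minimization has unique updates and converges linearly to a strict saddle.*

Hence the *strong* bi-convexity used in the proof of Li et al. (2019) cannot be replaced by bi-convexity, the word that appears in their summary Theorem 2.

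### 3.1. The Mapping Function

Let $x=(w,b)$ and $y=(w',u,a,z)$, with $a,b,z\in\mathbb R^2$. Put $P=\operatorname{diag}(p_1,p_2)=\operatorname{diag}(2,4)$, $\ell=(-15/2,\,97/4)$ and $c=(101\sqrt3-26)/4$. Define

$$f=f_0(a,b)+(w-w')^2+w'^2+r^2+\eta\|b-z\|^2,$$

$$f_0=\sum_{i=1}^2\big[(a_ib_i-p_i)^2+a_i^2+b_i^2\big],\qquad r=wu+\ell^{\mathrm T}a+\mathbf 1^{\mathrm T}b-c\,a_1b_1 .$$

For $w\ne0$ the $y$-update is unique. It sets $w'=w/2$, $z=b$ and $a_i=p_ib_i/(1+b_i^2)$, and chooses $u$ so that $r=0$. If $b=w\xi$, then $u$ is analytic in $(w,\xi)$ and equals $-(P\ell+\mathbf 1)^{\mathrm T}\xi$ at $w=0$.

The $x$-subproblem is strongly convex, and its solution vanishes when $w'=0$ and $a=z=0$. It therefore has the form $w(\hat w,\hat b)$, with $(\hat w,\hat b)$ analytic in $(w,\xi,\eta)$. At $w=\eta=0$ this pair minimizes

$$(\hat w-\tfrac12)^2+\|\hat b\|^2-2\hat b^{\mathrm T}P^2\xi+(\hat wu+\ell^{\mathrm T}P\xi+\mathbf 1^{\mathrm T}\hat b)^2 .$$

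Up to $O(\|\xi\|^2)$, we get $\hat w=\frac12$ and $(I+\mathbf 1\mathbf 1^{\mathrm T})\hat b=\big(P^2-\frac12\mathbf 1(P\ell-\mathbf 1)^{\mathrm T}\big)\xi$. The next value of $\xi$ is

$$\hat b/\hat w=\frac83\begin{bmatrix}4&-16\\1&-4\end{bmatrix}\xi+O(\|\xi\|^2).\tag{4}$$

### 3.2. Proof of Theorem 3

The matrix in (4) is nilpotent. By Lemma 1, for small $\eta>0$ an open set of runs converges linearly to the origin. The columns of the cross Hessian that belong to $(w',z)$ form $-2\operatorname{diag}(1,\eta,\eta)$, which has full rank.

It remains to classify the stationary points. At each of them $z=b$ and $wr=0$.

If $r\ne0$, then $w=0$, so $\partial_u^2f=0$ and $\partial_u\partial_wf=2r\ne0$. The point is a strict saddle.

If $r=0$, then $w=w'=0$ and $(a,b)$ is stationary for $f_0$. Thus $a=b$, with $a_1\in\{0,\pm1\}$ and $a_2\in\{0,\pm\sqrt3\}$. Substitution shows that $r\neq0$ when exactly one $a_i$ vanishes, so that case does not occur. If neither vanishes, the point is a global minimizer, and this occurs at $a=(1,\sqrt3)$. If both vanish, as at the origin, the Hessian is negative along $a=b\perp\ell+\mathbf 1$. □

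## 4. Strict Saddles of DMRG

**Theorem 4.** *Let $D\ge2$.*

1. *There is a Hamiltonian on $\mathbb R^{D+2}\otimes\mathbb R^{D+2}$ whose ground state has rank at most two and whose first excited state $\psi$, of rank $D-1$, is a strict saddle. Algorithm 2 converges linearly to $\psi$ from an open set of initial subspaces. Along these runs all iterates have rank $D$, and the spectral gaps of the subproblems are bounded below. The attraction and the negative curvature persist for all nearby Hamiltonians that keep $\psi$ as an eigenvector.*
2. *Fix $\chi>0$ and an absolutely continuous law on the $D$-dimensional subspaces of $\mathbb R^{2D+2}$. The Hamiltonian extends to $\mathbb R^{D+2}\otimes\mathbb R^{2D+2}$, with the same two lowest states, so that with probability at least $1-\chi$ Algorithm 2 has unique updates and converges linearly to $\psi$.*

Index a basis of $\mathbb R^{D+2}$ by $\mathcal I\sqcup\{1,2,3\}$, where $|\mathcal I|=D-1$ and $0\in\mathcal I$. Set $\psi=\sum_{\alpha\in\mathcal I}e_\alpha\otimes e_\alpha$ and

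$$H(X)=F(X_{20},X_{02},X_{11})+S(X_{30},X_{03},X_{31})+\|X'\|^2,$$

$$F(a,b,c)=a^2+b^2-ab+(c-a+b)^2,\qquad S(a,b,c)=2a^2+b^2+c^2-4b(a+c).$$

Here $X'$ is the part of $X$ orthogonal to $\psi$ and to the six displayed entries.

The form $F$ is positive definite. The form $S$ is nondegenerate with exactly one negative eigenvalue. So $\psi$ is the first excited state, with energy zero. The ground state is supported in rows $0$ and $3$, and hence has rank at most two.

Given $\psi=AB^{\mathrm T}$, multiply both factors on the left by $I+te_3e_0^{\mathrm T}$. Then $H$ takes the value $S(t,t,0)+t^4=-t^2+t^4$. Since $\psi$ is an eigenvector, it is stationary, and so it is a strict saddle.

### 4.1. The Mapping Function

Let $V_*=\operatorname{span}\{e_\alpha\ (\alpha\in\mathcal I),\,e_1\}$ and $N=\operatorname{span}\{e_2,e_3\}$. A subspace near $V_*$ has a unique basis $e_\alpha+y_\alpha$, $e_1+v$ with $y_\alpha,v\in N$. For both $U$ and $V$ we use the coordinates

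$$y_0=w(e_2+\zeta e_3),\qquad y_\alpha=wz_\alpha\ \ (\alpha\ne0),\qquad \xi=(\zeta,z,v).$$

**Lemma 2.** *Steps 2 and 3 of Algorithm 2 extend analytically to $(w,\xi)=0$. Each multiplies $w$ by an analytic function with value $\frac12$ there. Up to $O(|w|+\|\xi\|^2)$, they map $\xi$ to*

$$(2\zeta,\ 0,\ -4\zeta e_3)\qquad\text{and}\qquad(4\zeta+2v_3,\ 0,\ 0),$$

*respectively.*

*Proof.* On $\mathbb R^{D+2}\otimes V_*$ and on $V_*\otimes\mathbb R^{D+2}$, the form $H$ is positive semidefinite with kernel $\mathbb R\psi$. Nearby subproblems therefore have a uniform gap and an analytic minimizer. In step 2, write that minimizer as

$$\sum_\alpha(e_\alpha+p_\alpha)\otimes(e_\alpha+y_\alpha)+q\otimes(e_1+v),\qquad \sum_\alpha (p_\alpha)_\alpha=0 .$$

It equals $\psi$ when $y=0$, so $(p,q)=w(\hat p,\hat q)$ with $\hat p,\hat q$ analytic. The eigenvalue is $O(w^2)$. The eigenvalue equation then shows that, at $w=0$, the pair $(\hat p,\hat q)$ minimizes

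$$H\Big(\sum_\alpha\big(\hat p_\alpha\otimes e_\alpha+e_\alpha\otimes y_\alpha/w\big)+\hat q\otimes(e_1+v)\Big).$$

This forces $\hat q_2=0$, $\hat p_\alpha=0$ for $\alpha\ne0$, and $\hat p_0=ae_2+a'e_3$ for some $a,a'$. The variables $\hat q_\alpha$ with $\alpha\in\mathcal I\setminus\{0\}$ decouple. What remains is

$$F(a,1+\hat q_0v_2,\hat q_1)+S(a',\zeta+\hat q_0v_3,\hat q_3)+\hat q_0^2+\|v\|^2(\hat q_1^2+\hat q_3^2).$$

Hence $\hat q_0=O(\|\xi\|)$ and $(a,a',\hat q_1,\hat q_3)=(\frac12,\zeta,-\frac12,2\zeta)+O(\|\xi\|^2)$.

In step 3 the transposed parametrization gives the same form of $\hat p$, together with $\hat q_2=\hat q_3=0$. What remains is

$$F(1+\hat q_0v_2,a,\hat q_1)+S(\zeta+\hat q_0v_3,a',\hat q_1v_3)+\hat q_0^2+v_2^2\hat q_1^2 .$$

Hence $(a,a',\hat q_1)=(\frac12,\,2\zeta+v_3,\,\frac12)+O(\|\xi\|^2)$.

In both cases $\hat q_1\ne0$. For $w\neq 0$ the minimizer therefore has rank $D$, and the new subspace is spanned by the vectors $e_\alpha+w\hat p_\alpha$ and $\hat q$. Its coordinates are analytic, with $y_\alpha^+=w\hat p_\alpha+O(w^2)$ and $v^+=(\hat q_2e_2+\hat q_3e_3)/\hat q_1+O(w)$. These give the stated formulas. □

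### 4.2. Proof of Theorem 4

**(1) Showing local attraction.** The two linear maps in Lemma 2 compose to zero, because $4(2\zeta)+2(-4\zeta)=0$. Lemma 1 applies with $\phi(0)=\frac14$. The analytic extension used only the spectral gaps, the nonvanishing of $a$ and $\hat q_1$, and the fact that $\psi$ is an eigenvector. We may therefore let $\eta$ in Lemma 1 range over the perturbations of $H$ that keep this eigenvector. Negative curvature persists by continuity.

**(2) Showing high probability.** By part (1) and Lemma 2, there is an open set $\mathcal U$ of column spaces from which the run converges to $\psi$ with all energies below one. Fix $U_0\in\mathcal U$, and let $\Pi$ be the orthogonal projector onto $U_0^\perp$.

Choose an orthonormal basis of $U_0\otimes\mathbb R^D$ consisting of matrices of rank $D$. Almost every orthonormal basis has this property. Let $M\succeq I$ act on $\mathbb R^{D+2}\otimes\mathbb R^D$ and have these basis vectors as eigenvectors, with distinct eigenvalues. On $\mathbb R^{D+2}\otimes(\mathbb R^{D+2}\oplus\mathbb R^D)$ put

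$$H_K=H\oplus(M+K\,\Pi\otimes I),\qquad K>0 .$$

The second summand is at least $I$. Once $U\in\mathcal U$, the run is therefore the same as for $H$.

For almost every initial $V$, two properties hold:

- The projection of $V$ onto $\mathbb R^D$ is injective.
- The compression of $H\oplus M$ to $U_0\otimes V$ has simple spectrum, and all its eigenvectors have rank $D$.

For the second property, the compression is represented on $\mathbb R^{D\times D}$ by a matrix that is rational in a basis of $V$. Over $\mathbb C$, having a repeated eigenvalue or an eigenvector with zero determinant is a Zariski-closed condition, by projective elimination. This condition does not hold at $V=\mathbb R^D$, so it holds only on a null set.

For such a $V$, the penalty multiplied by $K$ has kernel exactly $U_0\otimes V$ within $\mathbb R^{D+2}\otimes V$. As $K\to\infty$, the first minimizer becomes unique and tends to the ground state of the compression. That state has rank $D$, so the first column space tends to $U_0$. By dominated convergence, the probability that it lies in $\mathcal U$ tends to one. □

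### 4.3. Stylized Application to Two-site DMRG

Two-site DMRG minimizes over two adjacent sites at once, and then truncates their bond to dimension $D$.

**Corollary 1.** *The convergence to a strict saddle in Theorem 4, with probability at least $1-\chi$, also occurs for two-site DMRG on a three-site chain whose end sites interact.*

*Proof.* Insert a middle site $\mathbb R^2$ with on-site Hamiltonian $\operatorname{diag}(0,1)$ and no coupling. Every local minimizer has the middle site in its ground state and needs no truncation. The two windows then perform steps 2 and 3 of Algorithm 2. The direction of negative curvature is unchanged. □

## 5. Strict Saddles of CP-ALS

**Theorem 5.** *There are $T\in\mathbb R^{24\times18\times18}$ and a nonempty open set of initial factors of rank $r=26$ from which the CP-ALS factors converge linearly to a strict saddle of (2). Along these runs, the least-squares design matrices have full column rank, and have bounded condition numbers once their columns are normalized.*

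In (2) we cannot choose the quadratic form, so the feedback must come from overlaps between components. We use 22 components to produce a slowly decaying error and three to produce the saddle. One further component, which vanishes in the limit, links the two groups.

### 5.1. The Tensor

We will choose small positive parameters $\varepsilon<\frac12$, $\tau$ and $\eta$, in this order. Put

$$\theta=\frac{1+\cos^2\tau}{2},\quad \delta=1-\theta,\quad \sigma=(1,-2),\quad \kappa=\Big(0,\frac1{4\varepsilon}\Big),\quad p_k=\sqrt{\tfrac12(1-\varepsilon\sigma_k)^2+\delta\kappa_k}.$$

Let $\Gamma=\mathbb Z_2^3$ and $\Gamma^*=\Gamma\setminus\{0\}$. Each mode has a *shared* subspace:

- **Mode 1** has orthonormal vectors $u,a_1,a_2$ and two further orthogonal copies of $\mathbb R^6$. These contain regular simplices of unit vectors $s_j$ and $s_j'$ $(j\in\Gamma^*)$, each summing to zero. Put $s_j^\tau=s_j\cos\tau+s_j'\sin\tau$.
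- **Mode 2** has the orthonormal basis $e_j$ $(j\in\Gamma)$, $v$.
- **Mode 3** has the orthonormal basis $e_j$ $(j\in\Gamma)$, $g,c_1,c_2$.

Let $h_i=8^{-1/2}\sum_{j\in\Gamma}(-1)^{i\cdot j}e_j$ for $i\in\Gamma$. The table lists 25 components $x_i^1\otimes x_i^2\otimes x_i^3$. Each symbol $\bullet$ is a new *private* unit vector, orthogonal to everything else. The mode in which it occurs is the *type* of the component.

| Component | Number | Weight $\omega_i$ |
|---|---|---|
| $\bullet\otimes h_i\otimes h_i$ | 8 | $1/\eta$ |
| $(u+s_j)\otimes\bullet\otimes e_j$ | 7 | $1/\eta$ |
| $s_j^\tau\otimes e_j\otimes\bullet$ | 7 | $1/\eta$ |
| $\bullet\otimes v\otimes(e_0+g)$ | 1 | $1/\eta$ |
| $(u+\varepsilon a_k)\otimes\bullet\otimes(e_0+\varepsilon\sigma_kg)$ | 2 | $1$ |

The dimensions are $15+9$, $9+9$ and $11+7$. We call the last two components *light*. The vanishing component has index $0$ and $(x_0^1,x_0^2,x_0^3)=(u,e_0,e_0)$. Define

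$$T=\sum_{i=1}^{25}\omega_i\,x_i^1\otimes x_i^2\otimes x_i^3+R,\qquad R=\sqrt{1+\varepsilon^2}\sum_{k=1}^2p_k\,a_k\otimes v\otimes c_k .$$

Two facts follow by inspection.

**(R1)** Contracting $R$ with any two factors of one component gives zero.

**(R2)** $R(u,\cdot,\cdot)=R(\cdot,e_j,\cdot)=R(\cdot,\cdot,e_j)=0$ for all $j\in\Gamma$.

Let $\mathcal V$ be the space of vectors $z=(\lambda_i,y_i^1,y_i^2,y_i^3)_{0\le i\le25}$ with $y_i^m\perp x_i^m$. *Block $m$* consists of all the $\lambda_i$ and $y_i^m$. The tangent map is

$$Jz=\sum_{i=0}^{25}\Big[(\lambda_ix_i^1+y_i^1)\otimes x_i^2\otimes x_i^3+x_i^1\otimes y_i^2\otimes x_i^3+x_i^1\otimes x_i^2\otimes y_i^3\Big].$$

Define $d(\beta,\gamma)\in\mathcal V$ by $\lambda_0=1$, $y^1=-u$ in the first row of the table, $y^2=\beta e_j$ in the second row, and $y^3=-\gamma e_j$ in the third row. All its other coordinates are zero. Since $\sum_i h_i\otimes h_i=\sum_{j\in\Gamma} e_j\otimes e_j$,

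$$Jd(\beta,\gamma)=\sum_{j\in\Gamma^*}r_j\otimes e_j\otimes e_j,\qquad r_j=(\beta-1)u+\beta s_j-\gamma s_j^\tau .\tag{5}$$

**Lemma 3.** *At $\tau=0$, the kernel of $J$ is spanned by $d(1,1)$.*

*Proof.* By (5), $Jd(1,1)=0$. Conversely, let $Jz=0$. We sort the terms by the private vectors that they contain.

*Two private vectors.* These belong to two components of different types. Exactly two terms occur, and they are multiples of the two components' factors in the remaining mode. By the table, those factors are not parallel. Both coefficients vanish.

*One private vector.* Suppose it belongs to component $i$, whose other factors are $x,x'$. For component $0$ and for every other component of the same type, call the product of its factors in these two modes its *feature*. The relation says that a combination of features is a tangent vector at $x\otimes x'$. It suffices to show that the features remain independent after taking the quotient by $x$ in the first factor and by $x'$ in the second.

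For type 3, the second factors are independent and the first factors are pairwise nonparallel, which proves the claim. For types 1 and 2, the first factors in the table are independent. Expand the first factor of component $0$ in them, using $e_0=8^{-1/2}\sum h_l$ or $u=\frac17\sum(u+s_l)$. Take the coefficient of some $h_l\ne x$ or $u+s_l\ne x$. The triples $(h_l,e_0,x')$ and $(e_l,e_0,x')$, respectively, are independent, so the feature of component $0$ has coefficient zero. The other coefficients vanish because the second factors are pairwise nonparallel.

*No private vector.* The remaining relation, with all vectors in the shared subspaces and $y,y'\perp e_0$, is

$$\begin{aligned}0={}&\sum_i\alpha_i\otimes h_i\otimes h_i+\sum_j(u+s_j)\otimes\beta_j\otimes e_j+\sum_js_j\otimes e_j\otimes\gamma_j\\&+\alpha'\otimes v\otimes(e_0+g)+\sum_k(u+\varepsilon a_k)\otimes\beta_k'\otimes(e_0+\varepsilon\sigma_kg)\\&+\alpha''\otimes e_0\otimes e_0+u\otimes y\otimes e_0+u\otimes e_0\otimes y' .\end{aligned}$$

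Contraction with $(a_k,\cdot,g)$ gives $\beta_k'=t_kv$ and $\langle\alpha',a_k\rangle=-\varepsilon^2\sigma_kt_k$ for some $t_k$. Contraction with $(a_k,v,e_0)$ gives $\varepsilon t_k(1-\varepsilon\sigma_k)=0$, so $\beta_k'=0$. Contraction with $(\cdot,v,g)$ then gives $\alpha'=0$.

Put $\hat\alpha(n)=\frac18\sum_i(-1)^{i\cdot n}\alpha_i$. For $j,l\in\Gamma^*$, contraction with $(\cdot,e_j,e_l)$ gives

$$\hat\alpha(j+l)\in\operatorname{span}\{u+s_l,\ s_j\}.$$

Every $n\ne0$ is the sum of each of two disjoint pairs $\{j,l\}$. Any four of the $s_j$ are independent, so $\hat\alpha(n)=0$. Taking $j=l$ for all $j$ gives $\hat\alpha(0)\in\mathbb Ru$. After subtracting a multiple of $d(1,1)$, all the $\alpha_i$ vanish.

Now contract modes 2 and 3 with pairs of basis vectors. The pair $(e_0,e_0)$ gives $\alpha''=0$. Every other pair gives a relation among at most two of $u$, $u+s_l$ and $s_j$. Any two of these are independent, so all remaining coefficients vanish. □

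In particular, $J$ is injective on each block when $\tau$ is small. Equivalently, the three design matrices formed from the $x_i^m$ have full column rank.

### 5.2. The Mapping Function

A vector $z\in\mathcal V$ with $w=\lambda_0\ne0$ describes the components

$$(\omega_i+\lambda_i)\bigotimes_m\big(x_i^m+y_i^m/\omega_i\big)\quad(i\ge1),\qquad w\bigotimes_m\big(x_0^m+y_0^m/w\big).\tag{6}$$

CP-ALS commutes with rescalings of the factors that preserve each component, so it acts on these coordinates. Set

$$d_1=d(1,\cos\tau),\qquad d_2=d(\theta,\cos\tau),\qquad d_0=d_3=d(\theta,\theta\cos\tau),$$

and $(\theta_1,\theta_2,\theta_3)=(\theta,1,1)$. After the update of mode $m$ we write

$$z=w\,d_m+w^2\xi .$$

The $\lambda_0$-coordinate of $\xi$ is zero, so we may regard $\xi$ as an element of $\mathcal V/\mathbb Rd_m$. Define

$$Q(z)=\|Jz\|^2-2\sum_{i\text{ light}}R(x_i^1,y_i^2,y_i^3)-2\delta\sum_{j\in\Gamma^*}\langle y_0^2,e_j\rangle\langle y_0^3,e_j\rangle .$$

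Let $G_m$ be the linear map that multiplies $y_0^{m'}$ by $\theta_m$ for both $m'\ne m$, and then minimizes $Q$ over block $m$. Put $G=G_3G_2G_1$.

**Lemma 4.** *For small $\tau>0$, a sweep extends analytically to $(w,\xi,\eta)=0$. It has the form in Lemma 1, with $\phi(0)=\theta$ and $Z(0)=0$. Moreover $Gd_0=\theta d_0$, and $\partial_\xi Z(0)=\theta^{-2}\bar G$, where $\bar G$ is the map induced by $G$ on $\mathcal V/\mathbb Rd_0$.*

*Proof.* Put $t^m=y_0^m/w$, and consider an update of mode $m$. With the other factors normalized as in (6), write the new factors as $\omega_ix_i^m+n_i$, where $\omega_0=0$.

After subtracting $T$, the least-squares problem for $n$ has coefficients that are polynomial in $\eta$, $t$ and the $y_i$ with $i\ge1$. Its design matrix has full column rank near the origin. Hence $n$ is analytic there, including at $\eta=0$. When these $y_i$ vanish, (R1) and (R2) give $n=O(\|t\|^2)$.

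*An exact orbit.* At $\eta=0$, the components of weight $1/\eta$ enter only through their tangent terms, and their design columns are constant. By (5), $Jd_m$ is orthogonal to the image of block $m$. The only contractions that do not vanish automatically require:

- $\sum_jr_j=0$ for $m=1$;
- $r_j\perp u+s_j$ for $m=2$;
- $r_j\perp s_j^\tau$ for $m=3$.

These hold by the choice of $d_m$. Outside block $m$, the vectors $d_{m-1}$ and $\theta_md_m$ agree. With (R1), it follows that the update maps $wd_{m-1}$ exactly to $\theta_mwd_m$. For the same reason, $G_md_{m-1}=\theta_md_m$.

*Analyticity.* For $\eta\ne0$, the additional first-order terms in the normal equations are contractions of $R$ with the $y_i^{m'}$. Along $d_{m-1}$ they vanish by (R2). Since $t=O(w)$, the update maps $wd_{m-1}+w^2\xi$ to

$$\theta_mwd_m+w^2\hat\xi,\qquad\hat\xi\text{ analytic in }(w,\xi,\eta).$$

The new value of $w$ is $w(\theta_m+O(w))$. So the new $\xi$ is analytic, and at $w=0$ it equals $\theta_m^{-2}\hat\xi$ modulo $d_m$.

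*The Jacobian.* Set $\eta=0$ and let $w\to0$. For $m'\ne m$ the update fixes $t^{m'}$ and the $y_i^{m'}$ with $i\geq1$. In passing from $\xi$ to $\hat\xi$, the coordinate $y_0^{m'}$ is therefore multiplied by $\theta_m$, and these other coordinates are unchanged. The new residual is

$$-R+\theta_mw\,Jd_m+w^2J\hat\xi+O(w^3).$$

Contract it with the design columns and collect the terms of order $w^2$. Apart from contractions of $J\hat\xi$, there are three contributions.

1. The light columns meet $R$. This gives the second term of $Q$.
2. Column $0$ meets $R$. By (R2) this is quadratic in $\xi$.
3. The first-order variation of column $0$ meets $Jd_m$. By (5), every contraction with $e_0$ vanishes. What remains is $(Jd_m)(u,\cdot,\cdot)=-\delta\sum_{j\in\Gamma^*} e_j\otimes e_j$ for $m=2,3$. This gives the third term of $Q$.

Thus $\hat\xi=G_m\xi+O(\|\xi\|^2)$. Composing the three updates proves the lemma. □

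### 5.3. Proof of Theorem 5

We show that $\rho(\bar G)<\theta^2$, and then identify the limit. Single out eight coordinates of $\mathcal V$:

- $y_0^2=\nu v$;
- $y^2=(A_k/\varepsilon)v$ and $y^3=Y_kc_k/\sqrt{1+\varepsilon^2}$ in the $k$th light component;
- $y^1=bu+b_1a_1+b_2a_2$ in the fourth row of the table.

By the table, their tangent tensors are orthogonal to those of the complementary coordinates. The second term of $Q$ involves only these eight, and the third involves none of them. So $Q$ and $G$ split as direct sums, with $d_0$ in the complementary part.

**(1) The complementary coordinates.** Fix $\varepsilon$ and let $\tau=0$. On this part $Q=\|Jz\|^2$, which by Lemma 3 is a squared Euclidean norm modulo $d_0$. On the quotient, $G_m$ is the orthogonal projection onto the orthogonal complement of block $m$. The blocks span the space, so the product of the three projections has norm less than one. By continuity, the spectral radius of $\bar G$ on this part stays bounded away from one as $\tau\to0$. It is therefore less than $\theta^2$ for small $\tau$.

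**(2) The eight coordinates.** Here

$$\begin{aligned}Q={}&(\nu+\mathbf 1^{\mathrm T}A/\varepsilon+b)^2+(\sigma^{\mathrm T}A+b)^2\\&+\sum_{k=1}^2\big[(A_k+b_k)^2+(\varepsilon\sigma_kA_k+b_k)^2+Y_k^2-2p_kA_kY_k\big].\end{aligned}\tag{7}$$

Mode 1 multiplies $\nu$ by $\theta$ and updates $b,b_1,b_2$. Mode 2 updates $\nu,A$, and mode 3 updates $Y$. After a sweep, $\nu=-\mathbf 1^{\mathrm T}A/\varepsilon-b$ and $Y_k=p_kA_k$. The next sweep begins by setting $b_k=-\frac12(1+\varepsilon\sigma_k)A_k$.

Put $\Delta=\operatorname{diag}(1+\varepsilon^2\sigma_k^2)$. The nonzero eigenvalues of $G$ on this part are those of the map $(A,b)\mapsto(A^+,b^+)$ given by

$$\begin{aligned}2b^+&=\theta b-\sigma^{\mathrm T}A-\delta\,\mathbf 1^{\mathrm T}A/\varepsilon,\\(\Delta+\sigma\sigma^{\mathrm T})A^++\sigma b^+&=(\Delta+\delta\operatorname{diag}\kappa)A .\end{aligned}$$

For $\Omega=(\Delta+\sigma\sigma^{\mathrm T})A-\sigma b$, these equations give

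$$\Omega^+=\Omega+\delta\big(\operatorname{diag}(\kappa)A+\sigma b+\sigma\mathbf 1^{\mathrm T}A/\varepsilon\big).$$

At $\delta=0$ the map preserves $\Omega$ and fixes the plane $b=-\sigma^{\mathrm T}A$, on which $\Omega=(\Delta+2\sigma\sigma^{\mathrm T})A$. Its third eigenvalue equals its determinant, $\det\Delta/(2\det(\Delta+\sigma\sigma^{\mathrm T}))$, which lies in $(0,\frac12)$.

A semisimple eigenvalue splits, to first order, according to the perturbation compressed by its spectral projection (Kato, 1995, Chapter II). The other two eigenvalues are therefore $1-\delta\mu+o(\delta)$, where $\mu$ runs over the eigenvalues of

$$L=(\Delta+2\sigma\sigma^{\mathrm T})^{-1}\big(\sigma\sigma^{\mathrm T}-\sigma\mathbf 1^{\mathrm T}/\varepsilon-\operatorname{diag}\kappa\big).$$

As $\varepsilon\to0$,

$$\varepsilon L\to\begin{bmatrix}3&-4\\-4&9\end{bmatrix}^{-1}\begin{bmatrix}-1&-1\\2&7/4\end{bmatrix}=\frac1{11}\begin{bmatrix}-1&-2\\2&5/4\end{bmatrix}.$$

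The limit has trace $1/44$ and determinant $1/44$, so its eigenvalues have positive real part. Fix $\varepsilon$ so small that $\operatorname{Re}\mu>2$ for both eigenvalues of $L$. Since $\theta^2=1-2\delta+\delta^2$, we can now fix $\tau>0$ so that $\rho(\bar G)<\theta^2$ on both parts.

**(3) Showing convergence.** By Lemmas 1 and 4, for small $\eta>0$ there is an open set of states from which $w_k\to0$ linearly, $w_k$ never vanishes, and $\xi_k$ stays bounded. Its preimage in the space of factor matrices is open and nonempty. The normalized factors in (6) converge linearly to the $x_i^m$. This gives the claim about the design matrices.

Without normalization, an update multiplies the scale of each updated factor by the ratio of its component's new weight to its old weight. This ratio is $\theta+O(w_k)$ for component $0$ in mode 1, and $1+O(w_k)$ in all other cases. Hence the unnormalized factors also converge linearly. In the limit component $0$ is zero and the residual is $-R$. By (R1), the limit is stationary.

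**(4) Showing negative curvature.** Choose $A\ne0$ with $\mathbf 1^{\mathrm T}A=\varepsilon\sigma^{\mathrm T}A$. Then $A_2\ne0$. Let $z$ have

$$\nu=0,\qquad b=-\sigma^{\mathrm T}A,\qquad b_k=-\tfrac12(1+\varepsilon\sigma_k)A_k,\qquad Y_k=p_kA_k,$$

and all complementary coordinates zero. By (7), $Q(z)=-\delta\kappa_2A_2^2<0$.

Move components $1,\dots,25$ along $tz$ using (6), and leave component $0$ fixed. This is a smooth curve of factors through the limit, along which

$$f=\|R\|^2+t^2\big(Q(z)+O(\eta)\big)+O(t^3).$$

For small $\eta$, the limit is therefore a strict saddle. □

### 5.4. Stylized Application to Higher Orders

**Corollary 2.** *For every $p>3$ and every unit vector $e$, CP-ALS of rank 26 on $T\otimes e^{\otimes(p-3)}$ has unique updates and converges linearly to a strict saddle from an open set of initializations.*

*Proof.* Suppose first that all additional factors are nonzero multiples of $e$. The first three updates then act as in Theorem 5. The other updates only refit weights that are already optimal, so they change nothing.

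From any nearby initialization, the additional updates return multiples of $e$. By continuity, the first sweep ends in the open trapping set of Theorem 5, up to rescaling. The limit is stationary by (R1), and it has the same direction of negative curvature. □

Theorems 3, 4 and 5 and Corollary 2 together prove Theorem 2.

## References

Achour, E. M., Hryniewicz, U. L., and Westdickenberg, M. Avoidance of non-strict saddle points by blow-up. *arXiv:2511.23268*, 2025.

Carroll, J. D. and Chang, J.-J. Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition. *Psychometrika*, 35, 1970.

Eisert, J. Computational difficulty of global variations in the density matrix renormalization group. *Physical Review Letters*, 97, 2006.

Harshman, R. A. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

Hu, N., Iwen, M. A., Needell, D., and Wang, R. Convergence of the alternating least squares algorithm for CP tensor decompositions. *arXiv:2505.14037*, 2025.

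Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1995.

Kolda, T. G. and Bader, B. W. Tensor decompositions and applications. *SIAM Review*, 51, 2009.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

Levin, E., Kileel, J., and Boumal, N. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Mathematical Programming*, 199, 2023.

Li, Q., Zhu, Z., and Tang, G. Alternating minimizations converge to second-order optimal solutions. In *International Conference on Machine Learning*, 2019.

Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. *arXiv:2603.02782*, 2026.

Nouiehed, M., Lee, J. D., and Razaviyayn, M. Convergence to second-order stationarity for constrained non-convex optimization. *arXiv:1810.02024*, 2018.

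Powell, M. J. D. On search directions for minimization algorithms. *Mathematical Programming*, 4, 1973.

Rohwedder, T. and Uschmajew, A. On local convergence of alternating schemes for optimization of convex problems in the tensor train format. *SIAM Journal on Numerical Analysis*, 51, 2013.

Schollwöck, U. The density-matrix renormalization group in the age of matrix product states. *Annals of Physics*, 326, 2011.

Song, E., Shen, Z., and Shi, Q. Block coordinate descent only converge to minimizers. *arXiv:1710.09047*, 2017.

Uschmajew, A. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

White, S. R. Density matrix formulation for quantum renormalization groups. *Physical Review Letters*, 69, 1992.

White, S. R. Density matrix renormalization group algorithms with a single center site. *Physical Review B*, 72, 2005.

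Wonham, W. M. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12, 1967.
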